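\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\N{\mathcal{N}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\X{\mathcal{X}}
\newcommand\R{\mathbb{R}}
\newcommand\D{\mathcal{E}}
\newcommand\di{\mathrm{d}}

\title{\bf A short proof of the central limit theorem for modular Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modular Markov chain Monte Carlo runs one chain in each cell of a partition and weights the chains by the invariant vector of an estimated stochastic matrix.
We give a short proof of Park's central limit theorem for this method.
Solving one deterministic linear system turns the estimation error into a weighted sum of independent, centered, scalar averages, with no remainder.
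The weights in this sum need only be consistent.
The proof therefore requires no joint limit theorem for the transition counters, no derivative of the eigenvector, and no delta method.
It covers both counting schemes, all initial states, and all square-integrable functions, and it gives a formula for the asymptotic variance.
The original statement also asserts that this variance is strictly positive.
We show that this assertion has exceptions, some of them nonconstant, and determine exactly when it holds.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates converge slowly when the chain rarely moves between important regions of the state space.
One remedy is to sample the regions separately and then estimate their probabilities.
In the modular MCMC method of \citet{park2026}, each chain is confined to one region and counts its attempts to leave.
The counts form a stochastic matrix, whose invariant vector determines the weights of the regions.

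The main theoretical result on the method is a central limit theorem (CLT) for the combined estimate \citep[Proposition~4]{park2026}.
Two features distinguish it from the CLT for a single chain.
The weights are a nonlinear, implicitly defined function of the counts of all chains, and the counts of each chain are correlated with its sample average.
The established approach to such estimators, developed for the eigenvector method for umbrella sampling (EMUS) by \citet{thiede2016} and \citet{dinner2020}, starts from a joint CLT for all estimated quantities and differentiates the eigenvector.

We avoid both steps.
If $\hat{\mathbf p}$ is invariant for the estimated matrix $\hat Q$, then $\hat{\mathbf p}^\top(\hat Qu-u)=0$ for every vector $u$.
We add this zero to the estimation error and choose $u$ so that the contribution of each chain has mean zero.
A scalar CLT and Slutsky's lemma then finish the proof.

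The paper contains the following results.
\begin{enumerate}
\item We derive an exact formula for the error of modular MCMC (Section~\ref{sec:identity}).
\item We deduce the CLT under Park's assumptions on the chains, for every $h\in L^2(\pi)$ and with an explicit variance (Section~\ref{sec:clt}).
Section~\ref{sec:comparison} compares the argument with earlier work and credits its ingredients.
\item We characterize the cases in which the variance vanishes, which corrects the positivity clause of the original statement (Section~\ref{sec:positive}).
\end{enumerate}
Complete proofs follow the conclusion, as supplementary material.
The proof of the CLT occupies Sections~\ref{pf:identity}--\ref{pf:main}.

\section{An exact error formula for modular MCMC}\label{sec:identity}

Let $\pi$ be a probability distribution on a space $\X$ with a countably generated $\sigma$-field.
Fix a partition $\X=A_1\sqcup\cdots\sqcup A_L$ into compartments of positive probability, and weights $w_1,\dots,w_L>0$.
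Put
\[
 \pi_i=\pi(\,\cdot\mid A_i),\qquad
 p_i=\frac{w_i\pi(A_i)}{\sum_j w_j\pi(A_j)},\qquad
 \pi^{\mathbf w}=\sum_i p_i\pi_i .
\]
Let $M(\di y;x)$ be a Markov kernel reversible with respect to $\pi^{\mathbf w}$.
Define $c_j(x)=M(A_j;x)$, $Q_{ij}=\pi_i(c_j)$, and
\[
 M_i(\di y;x)=\mathbf 1[y\in A_i]\,M(\di y;x)+M(A_i^{\mathsf c};x)\,\delta_x(\di y),\qquad x\in A_i .
\]
The measure $\pi^{\mathbf w}(\di x)M(\di y;x)$ is symmetric.
Its mass on $A_i\times A_j$ is $p_iQ_{ij}$, so $p_iQ_{ij}=p_jQ_{ji}$ and $\mathbf p^\top Q=\mathbf p^\top$.
Its restriction to $A_i\times A_i$ differs from $p_i\pi_i(\di x)M_i(\di y;x)$ only by a measure on the diagonal, so $M_i$ is reversible with respect to $\pi_i$.

The method runs $L$ independent chains from arbitrary states $X_i^0\in A_i$.
At step $t\geq1$, chain $i$ produces a state $X_i^t$ and a vector $\Delta_i^t=(\Delta_{ij}^t)_{j\neq i}$ of counter increments.
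Given $X_i^{t-1}=x$, it does so in one of two ways \citep[Algorithms~1 and~2]{park2026}.
Increments that are not mentioned are zero.
\begin{itemize}
\item \emph{Integer counters.}
Draw $y\sim M(\cdot;x)$.
If $y\in A_i$, move to $y$.
If $y\in A_j$ with $j\neq i$, stay at $x$ and set $\Delta_{ij}^t=1$.
\item \emph{Fractional counters.}
Here $M$ is a Metropolis--Hastings kernel with proposal density $m$ and acceptance probability $\alpha$.
Draw $y\sim m(\cdot;x)$.
If $y\in A_i$, move to $y$ with probability $\alpha(y;x)$, and otherwise stay at $x$.
If $y\in A_j$ with $j\neq i$, stay at $x$ and set $\Delta_{ij}^t=\alpha(y;x)$.
\end{itemize}
We treat the two schemes together, through two properties that they share.
\begin{enumerate}
\item[(C1)] Given the past, the law of $(X_i^t,\Delta_i^t)$ depends only on $x=X_i^{t-1}$.
Under this law, $X_i^t\sim M_i(\cdot;x)$ and $\Delta_{ij}^t$ has mean $c_j(x)$.
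\item[(C2)] The entries of $\Delta_i^t$ lie in $[0,1]$, and at most one of them is nonzero.
If $\Delta_i^t\neq0$, then $X_i^t=X_i^{t-1}$.
\end{enumerate}
We write $\E_x$ and $\E_{\pi_i}$ for expectations when the chain starts from $x$ and from $\pi_i$.

After $n_i$ steps of chain $i$, set
\[
 \hat\pi_ih=\frac1{n_i}\sum_{t=1}^{n_i}h(X_i^t),\qquad
 \hat Q_{ij}=\frac1{n_i}\sum_{t=1}^{n_i}\Delta_{ij}^t\quad(j\neq i),\qquad
 \hat Q_{ii}=1-\sum_{j\neq i}\hat Q_{ij}.
\]
The matrix $\hat Q$ is stochastic by (C2).
Let $\hat{\mathbf p}$ be any measurable choice of an invariant probability vector of $\hat Q$.
The modular estimates are
\[
 \widehat{\pi(A_i)}=\frac{\hat p_i/w_i}{\sum_j\hat p_j/w_j},\qquad
 \hat\pi h=\sum_{i=1}^L\widehat{\pi(A_i)}\,\hat\pi_ih .
\]
When $\hat Q$ is irreducible, every left eigenvector with eigenvalue one gives these same estimates.
In the setting of our CLT this event has probability tending to one (Corollary~\ref{cor:consistency}), so the choice of eigenvector does not affect the limit.

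\begin{prop}\label{prop:identity}
Suppose that $Q$ is irreducible and $\pi|h|<\infty$.
Define $f=(h-\pi h)/w_i$ on $A_i$.
There is a vector $u\in\R^L$, unique up to an additive constant, such that $(u-Qu)_i=\pi_if$ for all $i$.
The variables
\begin{equation}\label{eqn:Y}
 Y_i^t=f(X_i^t)+\sum_{j\neq i}(u_j-u_i)\Delta_{ij}^t
\end{equation}
satisfy $\E_{\pi_i}Y_i^t=0$, and for every realization of the chains,
\begin{equation}\label{eqn:identity}
 \hat\pi h-\pi h=\sum_{i=1}^L w_i\,\widehat{\pi(A_i)}\;\bar Y_i,
 \qquad\text{where}\quad \bar Y_i=\frac1{n_i}\sum_{t=1}^{n_i}Y_i^t .
\end{equation}
\end{prop}

Since $u$ is deterministic, $\bar Y_i$ depends on chain $i$ alone.
The estimated eigenvector enters \eqref{eqn:identity} only as a multiplier of averages that are already centered.
This is why its fluctuations never have to be studied.

\section{Central limit theorem for modular MCMC}\label{sec:clt}

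We work under the three assumptions of \citet{park2026}.

\begin{assum}\label{assum:Q}
$Q$ is irreducible.
\end{assum}

\begin{assum}\label{assum:harris}
Every $M_i$ is $\pi_i$-irreducible, aperiodic, and Harris recurrent.
\end{assum}

\begin{assum}\label{assum:drift}
For every $i$, there are a function $V_i:A_i\to[1,\infty]$, a petite set $S_i\subset A_i$, and constants $\beta_i\in(0,1)$ and $b_i\in(0,\infty)$ with
\[
 M_iV_i\leq(1-\beta_i)V_i+b_i\mathbf 1_{S_i}.
\]
\end{assum}

As usual, $V_i$ is understood to be finite somewhere, since the condition is otherwise empty.
Taking $\beta_i<1$ and $b_i>0$ loses no generality.
A set $S$ is \emph{petite} for a kernel $P$ if there are a probability sequence $(a_k)_{k\geq0}$, a probability measure $\rho$, and $\eta>0$ such that
\begin{equation}\label{eqn:petite}
 \sum_{k\geq0}a_kP^k(\cdot;x)\geq\eta\,\rho(\cdot)\qquad\text{for all }x\in S.
\end{equation}

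The drift condition is used only through the next proposition.

\begin{prop}\label{prop:poisson}
Under Assumptions~\ref{assum:harris} and~\ref{assum:drift}, $\pi_iV_i<\infty$, and $I-M_i$ is invertible on the space of mean-zero functions in $L^2(\pi_i)$.
\end{prop}

It yields a scalar CLT for any function of the state and the counter increments.

\begin{prop}\label{prop:scalar}
Let Assumptions~\ref{assum:harris} and~\ref{assum:drift} hold, and fix $i$.
Let $Y^t$ be a fixed real measurable function of $(X_i^t,\Delta_i^t)$, with $\E_{\pi_i}Y^1=0$ and $\E_{\pi_i}(Y^1)^2<\infty$.
Put $\varphi(x)=\E_xY^1$, and let $g\in L^2(\pi_i)$ solve $g-M_ig=\varphi$.
Then, from every initial state,
\begin{equation}\label{eqn:scalar}
 \frac1{\sqrt n}\sum_{t=1}^nY^t\Longrightarrow\N(0,s^2),\qquad
 s^2=\E_{\pi_i}\{Y^1+g(X_i^1)-g(X_i^0)\}^2<\infty .
\end{equation}
\end{prop}

\begin{corollary}\label{cor:consistency}
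Under Assumptions~\ref{assum:Q}--\ref{assum:drift}, $\hat Q\to Q$ and $\widehat{\pi(A_i)}\to\pi(A_i)$ in probability as all chain lengths tend to infinity.
\end{corollary}

Inserting these two results into \eqref{eqn:identity} gives the main theorem.

\begin{prop}[Central limit theorem]\label{prop:main}
Let Assumptions~\ref{assum:Q}--\ref{assum:drift} hold, and let the chain lengths satisfy $n_i(\tau)/\tau\to\nu_i\in(0,\infty)$ as $\tau\to\infty$.
Let $h:\X\to\R$ satisfy $\pi(h^2)<\infty$, as is the case whenever $h^2\leq V_i$ on $A_i$ for all $i$.
Then, for either counting scheme and any initial states,
\[
 \sqrt\tau\,(\hat\pi h-\pi h)\Longrightarrow\N(0,\sigma_h^2),\qquad
 \sigma_h^2=\sum_{i=1}^L\frac{w_i^2\,\pi(A_i)^2}{\nu_i}\,s_i^2<\infty,
\]
where $s_i^2$ is the variance in \eqref{eqn:scalar} for the variables \eqref{eqn:Y}.
\end{prop}

The joint CLT for the counters \citep[Proposition~3]{park2026} is not needed for Proposition~\ref{prop:main}, but it also follows from Proposition~\ref{prop:scalar}.

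\begin{corollary}\label{cor:counters}
Under Assumptions~\ref{assum:harris} and~\ref{assum:drift}, $\sqrt{n_i}\,(\hat Q_{ij}-Q_{ij})_{j\neq i}\Longrightarrow\N(0,\Sigma_i)$, where
\[
 (\Sigma_i)_{jj'}=\mathbf 1[j=j']\,\E_{\pi_i}(\Delta_{ij}^1)^2-Q_{ij}Q_{ij'}
 +2\sum_{l=0}^\infty\bigl\{\pi_i(c_j\,M_i^lc_{j'})-Q_{ij}Q_{ij'}\bigr\}.
\]
\end{corollary}

Here $\E_{\pi_i}(\Delta_{ij}^1)^2$ equals $Q_{ij}$ for integer counters and $\pi_i\bigl(\int_{A_j}\alpha(y;\cdot)^2m(y;\cdot)\,\di y\bigr)$ for fractional counters.
Since $M_i$ is self-adjoint, this is Park's covariance formula.

\subsection{Comparison with earlier arguments}\label{sec:comparison}

\citet{park2026} first establishes the joint CLT for the counters and then the CLT for $\hat\pi h$.
The proofs are in a supplement that we were unable to consult, so we can compare only with this order of results.
The closest other argument that we know is the one for EMUS \citep{thiede2016,dinner2020}, which has three stages.
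It takes as a hypothesis a joint CLT for each row of the estimated matrix together with the sample averages of the same chain.
It extends the map from a stochastic matrix to its invariant vector to nearby matrices, and expresses the derivative through a group inverse.
It then applies the delta method to a ratio.
To use this argument for modular MCMC, one must also prove the joint CLT, for counters that are not functions of the state alone.
The recent nonasymptotic analysis of EMUS by \citet{lee2026} assumes independent samples, and it too bounds the error of the eigenvector separately.

Formula \eqref{eqn:identity} reduces the first stage to a scalar statement and removes the other two.
The only fact about finite Markov chains that we import is that the unit eigenvalue of an irreducible stochastic matrix is simple.
The formula is a relative of the perturbation identity of \citet{schweitzer1968}.
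The analogue of $u$ already appears in the EMUS variance formula, as an output of the differentiation.
Our observation is that introducing $u$ at the start makes the differentiation unnecessary.

The single-chain tools are known, and we include their proofs to keep the argument complete.
Proposition~\ref{prop:poisson} follows from the theory of geometric ergodicity \citep{meyn2009,roberts1997}.
We bypass that theory by the direct argument of \citet{taghvaei2020}, which builds on \citet{bakry2008}.
They assume a one-step minorization, and we add a truncation to cover petite sets.
Proposition~\ref{prop:scalar} uses the martingale method of \citet{gordin1978}, which \citet{delmas2006} applied to averages involving rejected proposals.
The passage to arbitrary initial states is standard for Harris chains.

\section{Positivity of the asymptotic variance}\label{sec:positive}

Proposition~4 of \citet{park2026} includes the assertion $\sigma_h^2>0$.
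This cannot hold without a further condition, because $h=0$ satisfies the hypotheses and is estimated without error.
The exact condition involves a single step of each chain.
With $f$ and $u$ as in Proposition~\ref{prop:identity}, let $X_i^0\sim\pi_i$ and put
\[
 Z_i=\frac{f(X_i^0)+f(X_i^1)}2+\sum_{j\neq i}(u_j-u_i)\Delta_{ij}^1 .
\]

\begin{prop}\label{prop:positive}
In the setting of Proposition~\ref{prop:main}, $\sigma_h^2=0$ if and only if $Z_i=0$ almost surely for every $i$.
In particular, $\sigma_h^2>0$ if $h$ is not $\pi$-almost everywhere constant and, for at least one $i$, one of the following holds:
\begin{enumerate}
\item[(a)] $|h-\pi h|$ is not $\pi_i$-almost everywhere constant;
\item[(b)] with positive probability, a step of the stationary chain $i$ changes neither the value of $h$ nor any counter.
\end{enumerate}
\end{prop}

For a Metropolis--Hastings kernel, (b) holds for every $h$ as soon as one stationary chain rejects a proposal inside its own compartment with positive probability.
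The proof symmetrizes the martingale increment, a familiar device for reversible chains; see \citet[Section~2.5]{brown2026} and the references there.

Excluding constant functions is not enough.
Let $M$ be the simple random walk on the path with vertices $1,2,3,4$, so that $\pi=(1,2,2,1)/6$.
Take $A_1=\{1,2\}$, $A_2=\{3,4\}$, unit weights, integer counters, and $h(x)=(-1)^x$.
Each constrained chain is irreducible and has a holding state, and $Q_{12}=Q_{21}=1/3$.
Assumptions~\ref{assum:Q}--\ref{assum:drift} hold with $V_i=1$, $S_i=A_i$, and $\beta_i=b_i=1/2$, and we have $h^2\leq V_i$.
Here $f=h$ and $\pi_1f=-\pi_2f=1/3$, so $u_1-u_2=1$.
A move within a compartment reverses the sign of $f$ and gives $Z_i=0$.
An attempted exit from state $2$ gives $Z_1=1-1=0$, and one from state $3$ gives $Z_2=-1+1=0$.
Hence $\sigma_h^2=0$.

\section{Conclusion}

The error of modular MCMC is exactly a weighted sum of centered averages, one from each chain.
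Its CLT therefore reduces to a scalar martingale CLT and the consistency of the weights.
The same representation identifies the asymptotic variance and the cases in which it vanishes.
Each term $s_i^2$ already accounts for the correlation between the counters of a chain and its sample average.
A natural next question is whether batch means of the variables \eqref{eqn:Y}, with $f$ and $u$ replaced by estimates, give reliable standard errors.

\section*{Supplementary material: proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Apart from elementary facts, we use two classical theorems.
\begin{itemize}
\item \emph{Convergence of Harris chains} \citep[Theorem~13.3.3]{meyn2009}.
If $P$ is aperiodic and Harris recurrent with invariant probability $\mu$, then for every $x$,
\begin{equation}\label{eqn:harris}
 \varepsilon_k(x):=\sup_A|P^k(A;x)-\mu(A)|\longrightarrow0\qquad(k\to\infty).
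\end{equation}
\item \emph{Martingale CLT} \citep{billingsley1961,ibragimov1963}.
If $(D^t)_{t\geq1}$ is a stationary ergodic sequence of square-integrable martingale differences, then $n^{-1/2}\sum_{t=1}^nD^t\Longrightarrow\N(0,\E(D^1)^2)$.
\end{itemize}
When only chain $i$ is involved, we drop its index and write $P=M_i$ and $\mu=\pi_i$.
Norms and inner products are those of $L^2(\mu)$, and
\[
 \D(F)=\langle F,F-PF\rangle=\tfrac12\E_\mu\{F(X^1)-F(X^0)\}^2 .
\]

\subsection{Proof of Proposition~\ref{prop:identity}}\label{pf:identity}

By irreducibility, the kernel of $I-Q$ consists of the constant vectors, and its range is $\mathbf p^\perp$.
The sum $\sum_ip_i\,\pi_if$ is a multiple of $\sum_i\pi(A_i)\,\pi_i(h-\pi h)=0$, so $u$ exists.
By (C1),
\[
 \E_{\pi_i}Y_i^t=\pi_if+(Qu-u)_i=0,
 \qquad\text{while}\qquad
 \bar Y_i=\hat\pi_if+(\hat Qu-u)_i .
\]
The vector $(w_i\widehat{\pi(A_i)})_i$ is a multiple of $\hat{\mathbf p}$, so it is orthogonal to $\hat Qu-u$.
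Therefore
\[
 \sum_iw_i\widehat{\pi(A_i)}\,\bar Y_i
 =\sum_i\widehat{\pi(A_i)}\,(\hat\pi_ih-\pi h)=\hat\pi h-\pi h. \tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:poisson}}

Choose $x_0$ with $V(x_0)<\infty$.
Iterating the drift inequality gives $P^kV(x_0)\leq V(x_0)+b/\beta$.
By \eqref{eqn:harris}, the same bound holds for $\mu(\min\{V,N\})$ for every $N$.
Thus $\mu V<\infty$, and in particular $V$ is finite almost everywhere.

Take $(a_k)$, $\rho$, and $\eta$ from \eqref{eqn:petite}, and let $F$ be bounded with $\rho F=0$.
Integrate the inequality
\[
 2F(x)F(y)\leq F(x)^2\frac{V(y)}{V(x)}+F(y)^2\frac{V(x)}{V(y)}
\]
against the symmetric measure $\mu(\di x)P(\di y;x)$ to get $\langle F,PF\rangle\leq\mu(F^2\,PV/V)$.
Since $PV/V\leq1-\beta+b\mathbf 1_S$ almost everywhere,
\begin{equation}\label{eqn:lyapunov}
 \beta\|F\|^2\leq\D(F)+b\,\mu(F^2\mathbf 1_S).
\end{equation}
Next, $F(x)^2\leq\int\{F(y)-F(x)\}^2\rho(\di y)$ because $\rho F=0$.
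By \eqref{eqn:petite} and the triangle inequality in $L^2$, for every integer $r\geq1$,
\[
 \eta\,\mu(F^2\mathbf 1_S)\leq\sum_ka_k\,\E_\mu\{F(X^k)-F(X^0)\}^2
 \leq2r^2\D(F)+4\|F\|^2\sum_{k>r}a_k .
\]
Fix $r$ with $\sum_{k>r}a_k\leq\beta\eta/(8b)$ and substitute into \eqref{eqn:lyapunov}.
This gives
\[
 \frac\beta2\operatorname{Var}_\mu(F)\leq\frac\beta2\|F\|^2\leq\Bigl(1+\frac{2br^2}\eta\Bigr)\D(F).
\]
The two outer expressions are unchanged by adding a constant to $F$ and are continuous on $L^2(\mu)$.
The inequality between them therefore holds on all of $L^2(\mu)$.
On mean-zero functions, the bounded self-adjoint operator $I-P$ is thus at least a positive multiple of the identity, so it is invertible.
\qed

\subsection{Proof of Proposition~\ref{prop:scalar}}

Let $\xi^k=(X^k,\Delta^{k+1},X^{k+1},\dots)$ be the trajectory from time $k$ onward.
By (C1) and \eqref{eqn:harris}, every measurable set $B$ of trajectories satisfies
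\begin{equation}\label{eqn:forget}
 |\Prob_x(\xi^k\in B)-\Prob_\mu(\xi^0\in B)|\leq\varepsilon_k(x)\longrightarrow0 .
\end{equation}
If $B$ is shift invariant, this shows that $\Prob_x(\xi^0\in B)$ does not depend on $x$.
By the Markov property, the event $\{\xi^0\in B\}$ is then independent of every initial segment of the trajectory, and hence of itself.
The stationary process is therefore ergodic.

The function $\varphi$ has mean zero and lies in $L^2(\mu)$, so $g$ exists by Proposition~\ref{prop:poisson}.
Under $\Prob_\mu$, the variables $D^t=Y^t+g(X^t)-g(X^{t-1})$ are stationary, ergodic, and square integrable.
Their conditional mean given the past is $(\varphi+Pg-g)(X^{t-1})=0$.
Moreover,
\[
 \sum_{t=1}^nY^t=\sum_{t=1}^nD^t+g(X^0)-g(X^n),
\]
and the last two terms are bounded in $L^2$.
The martingale CLT gives \eqref{eqn:scalar} under $\Prob_\mu$.

Now start from any $x$, and fix $k$.
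The first $k$ summands, divided by $\sqrt n$, tend to zero almost surely, and \eqref{eqn:forget} applies to the remaining ones.
Hence, for every Lipschitz $\psi:\R\to[0,1]$,
\[
 \limsup_{n\to\infty}\Bigl|\E_x\psi\Bigl(\frac1{\sqrt n}\sum_{t=1}^nY^t\Bigr)-\int\psi\,\di\N(0,s^2)\Bigr|\leq\varepsilon_k(x).
\]
Letting $k\to\infty$ completes the proof.
\qed

\subsection{Proofs of Corollary~\ref{cor:consistency} and Proposition~\ref{prop:main}}\label{pf:main}

Proposition~\ref{prop:scalar} with $Y^t=\Delta_{ij}^t-Q_{ij}$ shows that $\hat Q\to Q$ in probability.
Since $\hat{\mathbf p}$ is a probability vector,
\[
 (\hat{\mathbf p}-\mathbf p)^\top(I-Q)=\hat{\mathbf p}^\top(\hat Q-Q)\longrightarrow0
\]
in probability.
The linear map $v\mapsto v^\top(I-Q)$ has kernel $\R\mathbf p$, so it is injective on vectors whose entries sum to zero.
Hence $\hat{\mathbf p}\to\mathbf p$ and $\widehat{\pi(A_i)}\to\pi(A_i)$ in probability.
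This proves Corollary~\ref{cor:consistency}.

If $h^2\leq V_i$ on every $A_i$, then $\pi(h^2)<\infty$ by Proposition~\ref{prop:poisson}.
Whenever $\pi(h^2)<\infty$, the variables \eqref{eqn:Y} are centered and square integrable in stationarity.
Proposition~\ref{prop:scalar} then gives $\sqrt\tau\,\bar Y_i\Longrightarrow\N(0,s_i^2/\nu_i)$.
The averages $\bar Y_1,\dots,\bar Y_L$ are independent, so Proposition~\ref{prop:main} follows from \eqref{eqn:identity}, Corollary~\ref{cor:consistency}, and Slutsky's lemma.
The limit does not depend on the initial states, so random initial states are covered by conditioning.
\qed

\subsection{Proof of Corollary~\ref{cor:counters}}

Under $\Prob_\mu$, exchanging $X^0$ and $X^1$ preserves the law of $(X^0,X^1,\Delta^1)$.
Indeed, the exchange has no effect on $\{\Delta^1\neq0\}$ by (C2).
Subtracting this part from the symmetric law of $(X^0,X^1)$ leaves a symmetric measure on $\{\Delta^1=0\}$.
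Consequently, if $Z$ is a square-integrable function of $(X^0,X^1,\Delta^1)$ that is unchanged by the exchange, and $G\in L^2(\mu)$, then the cross term vanishes in
\begin{equation}\label{eqn:split}
 \E_\mu\{Z+G(X^1)-G(X^0)\}^2=\E_\mu Z^2+2\D(G).
\end{equation}

Apply Proposition~\ref{prop:scalar} to $Y^t=\sum_{j\neq i}v_j(\Delta_{ij}^t-Q_{ij})$, for which $\varphi=\sum_{j\neq i}v_j(c_j-Q_{ij})$.
By \eqref{eqn:split}, $s^2=\E_\mu(Y^1)^2+2\langle g,\varphi\rangle$.
Since $\varphi$ is bounded and centered, \eqref{eqn:harris} and dominated convergence give $\|P^N\varphi\|\to0$.
Thus
\[
 \sum_{l=0}^{N-1}\langle\varphi,P^l\varphi\rangle=\langle g,\varphi-P^N\varphi\rangle\longrightarrow\langle g,\varphi\rangle .
\]
By polarization, the series defining $\Sigma_i$ converge.
As $\Delta_{ij}^1\Delta_{ij'}^1=0$ for $j\neq j'$, we obtain $s^2=v^\top\Sigma_iv$.
The Cram\'er--Wold device concludes the proof.
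\qed

\subsection{Proof of Proposition~\ref{prop:positive}}

All chains in this proof are stationary.
We have $Y_i^1=Z_i+\{f(X_i^1)-f(X_i^0)\}/2$.
Equation \eqref{eqn:split} with $G=g+f/2$ therefore gives $s_i^2\geq\E_{\pi_i}Z_i^2$.
Conversely, if $Z_i=0$ almost surely, then $\sum_{t=1}^nY_i^t=\{f(X_i^n)-f(X_i^0)\}/2$ is bounded in $L^2$, so $s_i^2=0$.
This proves the equivalence.

Now suppose that all $Z_i$ vanish and that $h$ is not almost everywhere constant.
Almost surely, a step with $\Delta_i^1=0$ has $f(X_i^1)=-f(X_i^0)$, and any other step leaves the state unchanged.
Hence $M_i|f|=|f|$ almost everywhere on $A_i$.
By Proposition~\ref{prop:poisson}, $|f|$ is almost everywhere equal to a constant $\kappa_i$ on $A_i$.
Thus (a) fails for every $i$.

If $j\neq i$ and $Q_{ij}>0$, the event $\{\Delta_{ij}^1>0\}$ has positive probability.
On this event, $Z_i=0$ gives $\kappa_i=\Delta_{ij}^1|u_j-u_i|$.
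So $\kappa_i=0$ if and only if $u_i=u_j$.
Since $Q_{ji}>0$ as well, this holds if and only if $\kappa_j=0$.
By irreducibility, either all $\kappa_i$ vanish or none does, and the first case would make $h$ constant.
Hence almost every step with $\Delta_i^1=0$ reverses the sign of a nonzero value of $f$, and so changes $h$.
Thus (b) also fails for every $i$.
\qed

\end{document}
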